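# ENVELOPES BY BALLS: OPTIMAL RATES OF APPROXIMATION AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space of dimension at least two. For $r\ge1$, let $\mu_X(r)$ be the supremum, over the convex subsets $C$ of the unit ball, of the Hausdorff distance between $C$ and the intersection of the balls of radius $r$ containing $C$. In a Hilbert space, $\mu_X(r)=r-\sqrt{r^2-1}\sim 1/(2r)$. We prove that a space which does as well for one $r>1$ is superreflexive. This is sharp: for each $\eta>0$, every Banach space embeds isometrically into a space with $\mu_X(r)\le(1+\eta)/(2r)$ for large $r$.

We then study the supremum $\alpha(X)$ of the exponents $\beta$ such that some equivalent norm gives the rate $O(r^{-\beta})$. Its values on superreflexive spaces fill exactly the interval $(1/3,2)$. We show that $\alpha(\ell_p)=p^2/(p+2)$ and $\alpha(L_p)=p/2$ for $1<p\le2$, and that both are equal to $2-2/p$ for $2\le p<\infty$. In particular, the Hilbert rate is not the fastest one.

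*2020 Mathematics Subject Classification.* 46B20, 46B03, 52A05, 41A65.

*Key words and phrases.* Envelope, strongly convex set, Mazur intersection property, rate of approximation, renorming, superreflexive space.

## 1. Introduction

Given subsets $\Lambda$ and $C$ of a vector space, Cabot, Jourani and Thibault [4] studied the envelope $C^\Lambda=\bigcap_{x\in C}(x+\Lambda)$. When $\Lambda=rB_X$ is a ball of a Banach space $X$, these envelopes are the $r$-strongly convex sets of Vial [17] and Polovinkin [16]. By [4, Proposition 4.3], the smallest one containing $C$ is
$$\operatorname{co}_r(C):=(C^{rB_X})^{rB_X}.$$
The other motivation for envelopes of sets in [4] is the property of Mazur [14], which requires every bounded closed convex set to be an intersection of balls. The two notions are linked by the quantity
$$\mu_X(r):=\sup\{d(a,C):\ \emptyset\ne C\subset B_X\text{ convex},\ a\in\operatorname{co}_r(C)\},\qquad r\ge1.$$
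It is the error made in Mazur's representation when only balls of radius $r$ are allowed.

The Mazur intersection property was characterized by Giles, Gregory and Sims [7], and Jiménez Sevilla and Moreno [11] embedded every Banach space into a space which has it; see the survey [9]. The condition $\mu_X(r)\to0$ is a reformulation of the uniform version introduced by Whitfield and Zizler [18], and investigated more recently in [1, 2, 8]. A recurrent question in these works is whether it forces superreflexivity. Gothwal [8] showed that a stronger property makes the dual norm uniformly convex.

Our first aim is to find the rate at which superreflexivity is forced. It turns out to be the rate of Hilbert space, including its constant. We prove that, if $\dim X\ge2$,
$$\mu_X(r)<\frac1{2r-1}\ \text{ for some }r\ge1\quad\Longrightarrow\quad X\text{ is superreflexive}.$$
Hilbert spaces satisfy this inequality for all $r>1$. In contrast, for each $\eta>0$, every Banach space is isometric to a 1-complemented subspace of a space with $\limsup_{r\to\infty} r\mu_X(r)\le\frac12+\eta$. Thus the convergence of $\mu_X$ to zero, taken alone, does not imply reflexivity.

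Our second aim is to determine how fast the convergence can be made by renorming. Set
$$\alpha(X):=\sup\{\beta\ge0:\ \mu_X(r)=O(r^{-\beta})\text{ for some equivalent norm on }X\}.$$
If the modulus of smoothness has power type $s\in(1,2]$, Mazur's argument gives the exponent $s-1$. This suggests that Hilbert space is extremal and that $\alpha(\ell_p)\to0$ as $p\to1$. Both suggestions are false, as the following values show.

| | $1<p\le2$ | $2\le p<\infty$ |
|---|---|---|
| $\alpha(\ell_p)$ | $p^2/(p+2)$ | $2-2/p$ |
| $\alpha(L_p)$ | $p/2$ | $2-2/p$ |

Moreover, $\frac13<\alpha(X)<2$ for every superreflexive space of dimension at least two. The spaces isomorphic to a subspace of some $X$ with $\alpha(X)>1$ are exactly the superreflexive ones.

Section 2 collects the classical results that we use. Section 3 relates $\mu_X$ to the dual norm and to the flat parts of the unit sphere. The threshold for superreflexivity is established in Section 4. In Section 5 we construct norms with fast rates, and in Section 6 we prove lower estimates valid for all equivalent norms. The two are combined in Section 7.

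## 2. Preliminaries

All spaces are real, and $X$ is always a Banach space of dimension at least two. We write $B_X$ and $S_X$ for its closed unit ball and unit sphere, $B(z,r)=z+rB_X$, and $L_p=L_p[0,1]$. The conjugate exponent of $p$ is $p'$. The least cardinality of a dense subset of $X^*$ is $\operatorname{dens}X^*$. A set $H\subset S_{X^*}$ is *$\varepsilon$-dense* if every point of $S_{X^*}$ is within $\varepsilon$ of a point of $H$. The symbol $\lesssim$ denotes an inequality up to a constant which may depend on the spaces and their norms, but not on $r$ or $\varepsilon$.

Let $\sigma_C(f)=\sup_Cf$. If $C$ is nonempty and convex and $d(a,C)>0$, then
$$d(a,C)=\max_{f\in S_{X^*}}\big(f(a)-\sigma_C(f)\big).\tag{1}$$
We often use that $\big\|h/\|h\|-f\big\|\le2\|h-f\|$ when $\|f\|=1$ and $h\neq0$.

For $0\le t\le2$, the modulus of convexity is
$$\delta_X(t)=\inf\{1-\tfrac12\|x+y\|:\ x,y\in S_X,\ \|x-y\|\ge t\}.$$
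For $1<s\le2$, a norm is *$s$-smooth* if, for some constant $K$,
$$\|x+y\|+\|x-y\|\le2+K\|y\|^s\quad\text{for all }x\in S_X,\ y\in X.\tag{2}$$
Such a norm is also $s_1$-smooth for $1<s_1<s$. We need the following facts.

* **(F1)** The norm of $X$ is $s$-smooth if and only if $\delta_{X^*}(t)\ge ct^{s'}$ for some $c>0$ [13, Section 1.e].
* **(F2)** A space is superreflexive if and only if its dual is, and if and only if it has an equivalent $s$-smooth norm for some $s>1$ [3, 15]. If $\delta_X(t)>0$ for some $t<2$, then $X$ is superreflexive [10, 3].
* **(F3)** For $1<p<\infty$, the spaces $\ell_p(\Gamma)$ and $L_p$ are $\min(p,2)$-smooth. The $\ell_2$-sum of two $s$-smooth spaces is $s$-smooth [6, 13].
* **(F4)** If $\dim X=\infty$, then for every $N$ there is a linear map $U:\ell_2^N\to X$ with $\frac12|\xi|\le\|U\xi\|\le|\xi|$ for all $\xi$ [5].

If $X$ is $s$-smooth, it is reflexive, so for each $g\in S_{X^*}$ we can choose $Jg\in S_X$ with $g(Jg)=1$. Since $1+h(Jg)\le\|g+h\|$, (F1) provides $c_1\in(0,1]$ such that
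$$1-h(Jg)\ge c_1\|g-h\|^{s'}\quad\text{for all }g,h\in S_{X^*}.\tag{3}$$
We will combine this with the elementary inequality
$$\delta+c_1t^{s'}\ge c_1^{1/s'}\delta^{1/s}\,t\qquad(\delta,t\ge0).\tag{4}$$

## 3. Definitions. General properties

The set $C^{rB_X}$ consists of the centers of the balls of radius $r$ containing $C$. Hence $\operatorname{co}_r(C)$ is the intersection of these balls. The function $\mu_X$ is an isometric invariant, so it is unchanged when the norm is multiplied by a constant.

The next proposition contains the classical estimates. For (ii), compare [16, 17]. Assertion (iii) is Mazur's argument.

**Proposition 3.1.** *Let $r\ge1$ and $\emptyset\ne C\subset B_X$.*

(i) *The set $\operatorname{co}_r(C)$ lies in every ball of radius at most $r$ containing $C$. Hence $\operatorname{co}_r(C)\subset B_X$, and $\mu_X$ is nonincreasing and bounded by $2$.*

(ii) *If $X$ is a Hilbert space, then $\mu_X(r)=r-\sqrt{r^2-1}$.*

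(iii) *If $X$ is $s$-smooth, then $\mu_X(r)\lesssim r^{1-s}$.*

*Proof.* (i) Let $a\notin B(z,r_1)$ with $r_1\le r$. The ball of radius $r$ centered at $z-(r-r_1)(a-z)/\|a-z\|$ contains $B(z,r_1)$ and misses $a$.

(ii) Let $e\in S_X$, $\sigma=\sigma_C(e)$ and $\tau=\sqrt{r^2-1+\sigma^2}-\sigma\ge0$. For $y\in C$ we have $\|y+\tau e\|^2\le1+2\tau\sigma+\tau^2=r^2$. Thus every $a\in\operatorname{co}_r(C)$ satisfies
$$\langle e,a\rangle-\sigma\le r-\tau-\sigma\le r-\sqrt{r^2-1},$$
and (1) gives the upper bound. Conversely, if $B(z,r)$ contains the segment $[-e,e]$, then $\|z\|^2\le r^2-1$. So $\operatorname{co}_r([-e,e])$ contains the vectors of norm $r-\sqrt{r^2-1}$ orthogonal to $e$.

(iii) For $f\in S_{X^*}$, $y\in B_X$ and $R\ge1$, inequality (2) gives
$$R+f(y)\le\|RJf+y\|\le R+f(y)+KR^{1-s}.$$
Applying (i) and (1) to balls centered at $-RJf$, we get $\mu_X(R+1+K)\le KR^{1-s}$. $\square$

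All our lower estimates come from separating a point from a half-ball.

**Lemma 3.1.** *Assume that $\mu_X(r)<\varepsilon<1$ and let $f\in S_{X^*}$. There is $z\in X$ such that $r-\varepsilon<\|z\|\le r$ and*
$$h(z)+d(h,\mathbb R_+f)\le r\|h\|\quad\text{for all }h\in X^*.\tag{5}$$
*If $g\in S_{X^*}$ and $g(z)=\|z\|$, then $d(g,\mathbb R_+f)<\varepsilon$ and $\|g-f\|<2\varepsilon$.*

*Proof.* Let $C=\{x\in B_X:f(x)\le0\}$. The formula for the conjugate of a sum gives
$$\sigma_C(h)=\min_{\lambda\ge0}\|h-\lambda f\|=d(h,\mathbb R_+f).$$
Choose $a$ with $\|a\|=\varepsilon$ and $f(a)>\mu_X(r)$. Then $d(a,C)>\mu_X(r)$, so some ball $B(-z,r)$ contains $C$ and misses $a$. The inclusion gives (5) and $\|z\|\le r$, while $\|z+a\|>r$ gives $\|z\|>r-\varepsilon$.

Taking $h=g$ in (5), we find $\lambda\ge0$ with $\|g-\lambda f\|<\varepsilon$. Then $|\lambda-1|<\varepsilon$, whence $\|g-f\|<2\varepsilon$. $\square$

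We say that a convex set $D\subset X$ has a *facet of radius $\rho$ with normal $h\in S_{X^*}$* if there is a point $x$ such that
$$h(x)=\sigma_D(h)\qquad\text{and}\qquad x+\rho(B_X\cap\ker h)\subset D.$$

**Lemma 3.2.** *Let $0<\rho\le1$. If the normals of the facets of radius $\rho$ of $B_X$ form an $\varepsilon$-dense set, then $\mu_X(4/\rho)\le2\varepsilon$.*

*Proof.* Let $C\subset B_X$ be nonempty and convex, and let $a\in B_X$ with $d(a,C)>2\varepsilon$. By (1), one of these normals $h$ satisfies $h(a)>\sigma_C(h)$. Let $x$ be the corresponding point and $R=3/\rho$. For $y\in B_X$,
$$Rx+y=(R+h(y))(x+y'),\qquad y'=\frac{y-h(y)x}{R+h(y)}\in\rho(B_X\cap\ker h).$$
Hence $\|Rx+y\|=R+h(y)$. The ball $B(-Rx,R+\sigma_C(h))$ therefore contains $C$ and misses $a$. Its radius is at most $4/\rho$, and Proposition 3.1 (i) applies. $\square$

## 4. The Hilbert rate and superreflexivity

### 4.1. An inequality for the dual norm

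Each value of $\mu_X$ gives a bound on the modulus of convexity of $X^*$.

**Theorem 4.1.** *For all $r\ge1$ and $t\in[0,2]$,*
$$\frac{1-\mu_X(r)}{1+\mu_X(r)}\,\big(1-\delta_{X^*}(t)\big)\le1-\frac{t}{(4-t)\,r}.\tag{6}$$

*Proof.* The right-hand side is nonnegative, so we may assume that $\mu_X(r)<1$. Fix $\varepsilon\in(\mu_X(r),1)$. Let $f_1,f_2\in S_{X^*}$ and put
$$m=\tfrac12(f_1+f_2),\qquad v=\tfrac12(f_1-f_2),\qquad t=\|f_1-f_2\|.$$
As $t/(4-t)$ is increasing and $\varepsilon$ is arbitrary, it suffices to prove that
$$\frac{1-\varepsilon}{1+\varepsilon}\,\|m\|\le1-\frac t{(4-t)r}.\tag{7}$$
We may assume that $m\ne0$. Take $z$ and $g$ from Lemma 3.1 for $f=m/\|m\|$.

Write $g=\lambda f+w$ with $\lambda\ge0$ and $\|w\|=d(g,\mathbb R_+f)<\varepsilon$. By minimality, $d(w,\mathbb R_+f)=\|w\|$. Thus (5) gives $w(z)\le(r-1)\varepsilon$, and so $\lambda f(z)=\|z\|-w(z)>r(1-\varepsilon)$. Since $\lambda\le1+\varepsilon$,
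$$f(z)\ge r\,\frac{1-\varepsilon}{1+\varepsilon}.\tag{8}$$

We claim that $d(v,\mathbb Rf)\ge t/(4-t)$. For $\theta\ge0$, we have
$$v-\theta m=\tfrac12\big((1-\theta)f_1-(1+\theta)f_2\big)=(1+\theta)v-\theta f_1.$$
The first expression has norm at least $\min(\theta,1)$, and the second has norm at least $t/2-\theta(1-t/2)$. We use the first bound when $\theta\ge t/(4-t)$ and the second one otherwise. Exchanging $f_1$ and $f_2$ covers $\theta\le0$, and the claim follows.

Since $f_1=m+v$ and $f_2=m-v$, averaging (5) for $h=f_1$ and $h=f_2$ gives $\|m\|f(z)+t/(4-t)\le r$. Together with (8), this is (7). $\square$

**Corollary 4.1.** (i) *If $\mu_X(r)<1/(2r-1)$ for some $r\ge1$, then $X$ is superreflexive. This holds in particular if $\mu_X(r)\le r-\sqrt{r^2-1}$ for some $r>1$, or if $\liminf_{r\to\infty}r\mu_X(r)<1/2$.*

(ii) *If $\mu_X(r)=O(r^{-s})$ with $1<s\le2$, then the norm of $X$ is $s$-smooth.*

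*Proof.* (i) The assumption says that the first factor in (6) exceeds $1-1/r$. Hence $\delta_{X^*}(t)>0$ for $t$ close to $2$, and (F2) applies. For $r>1$, note that $r-\sqrt{r^2-1}=1/(r+\sqrt{r^2-1})<1/(2r-1)$.

(ii) By (6), $\delta_{X^*}(t)\ge t/(4r)-2\mu_X(r)$. Let $K\ge1$ be such that $\mu_X(r)\le Kr^{-s}$ for all $r\ge1$. For $t>0$, the choice $r=(16K/t)^{1/(s-1)}$ gives $\delta_{X^*}(t)\ge t/(8r)=ct^{s'}$. We conclude by (F1). $\square$

### 4.2. Sharpness of the constant

Above the constant $1/2$, there is no restriction at all on the subspaces of $X$. Using as many coordinates as there are functionals in a dense set is an idea in the spirit of [11]. Here the shape of the ball along each coordinate is chosen to make (8) almost an equality.

**Theorem 4.2.** *Let $Y$ be a Banach space, $\kappa=\max(\aleph_0,\operatorname{dens}Y^*)$ and $0<\theta\le1/2$. The space $X=Y\oplus c_0(\kappa)$ has an equivalent norm which extends that of $Y$, makes the projection onto $Y$ contractive, and satisfies*
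$$\mu_X(r)\le\frac{(1+\theta)^2}{2\big((1-\theta)r-1\big)}\qquad\text{for all }r\ge2/\theta.$$

*Proof.* Index the unit vectors $e_\gamma$ of $c_0(\kappa)$ by the ordinals $\gamma<\kappa$, and denote by $x_\gamma$ the corresponding coordinate of $x\in X$. Let $E_\gamma=Y+\operatorname{span}\{e_\beta:\beta<\gamma\}$, and let $P_\gamma$ be the projection which deletes the coordinates of index at least $\gamma$.

Choose a dense set $\mathcal D\subset X^*=Y^*\oplus\ell_1(\kappa)$ of cardinality $\kappa$, made of nonzero functionals whose $\ell_1$-part has finite support. Let $(h_\gamma,\lambda_\gamma)_{\gamma<\kappa}$ list each element of $\mathcal D\times\mathbb Q_{>0}$ exactly $\kappa$ times.

*Construction of the norm.* We extend the norm of $E_0=Y$ by transfinite recursion, taking unions at limit ordinals. Suppose that it is defined on $E_\gamma$. Let $f_\gamma$ be the restriction of $h_\gamma$ to $E_\gamma$, normalized if it is nonzero. For $x\in E_\gamma$ and $t\in\mathbb R$, set
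$$\|x+te_\gamma\|=\max\left\{\|x\|,\ \frac{|2t-f_\gamma(x)|}{1+2\theta},\ \frac{|f_\gamma(x)+\lambda_\gamma t|}{1+\lambda_\gamma\theta}\right\}.$$
This lies between $\max\{\|x\|,|t|/2\}$ and $\max\{\|x\|,|t|/\theta\}$. By induction on the number of nonzero coordinates, for all $x\in E_\kappa$ and $\gamma<\kappa$,
$$\max\{\|P_\gamma x\|,|x_\gamma|/2\}\le\|x\|\le\max\Big\{\|P_\gamma x\|,\ \theta^{-1}\sup_{\beta\ge\gamma}|x_\beta|\Big\}.\tag{9}$$
So the norm extends to an equivalent norm on $X$ satisfying (9), and $P_0$ is contractive.

*Choice of a separating ball.* Let $r\ge2/\theta$, $R=(1-\theta)r-1\ge1$ and $\varepsilon=(1+\theta)^2/(2R)$. Let $C\subset B_X$ be nonempty and convex, and let $a\in B_X$ with $d(a,C)>\varepsilon$. By (1) and density, there is $h\in\mathcal D$ such that $f=h/\|h\|$ satisfies $f(a)>\sigma+\varepsilon$, where $\sigma=\sigma_C(f)\in[-1,1)$. Put
$$u=\frac{1+\sigma}2+\theta,\qquad\bar\lambda=\frac{1-\sigma}{R+u}.$$
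Since $(1-\sigma)u\le(1+\theta)^2/2$, we have $1-\bar\lambda R=\sigma+\bar\lambda u\le\sigma+\varepsilon<f(a)$. Fix a rational $\lambda\in(0,\bar\lambda)$ with $f(a)+\lambda R>1$.

Infinitely many $\gamma$ beyond the support of $h$ satisfy $(h_\gamma,\lambda_\gamma)=(h,\lambda)$. For each of them $h=h\circ P_\gamma$, so $f_\gamma$ is the restriction of $f$. Hence, for all $y\in X$,
$$\|P_{\gamma+1}y\|=\max\{\|P_\gamma y\|,|w(y)|,|g(y)|\},$$
where
$$w(y)=\frac{2y_\gamma-f(y)}{1+2\theta},\qquad g(y)=\frac{f(y)+\lambda y_\gamma}{1+\lambda\theta}.$$
In particular $\|w\|\le1$ and $\|g\|\le1$.

Take $x\in E_\gamma\cap B_X$ with $f(x)\ge1-2\theta$, and set $z=(r-1)(x+e_\gamma)$. For every $y\in X$,
$$(1+\lambda\theta)\big(g(y+z)-r\big)=f(y)+\lambda y_\gamma+\lambda R-1-(r-1)(1-f(x)).\tag{10}$$
We choose $\gamma$ with $|a_\gamma|$ small, and then $x$ with $f(x)$ close to $1$, so that (10) is positive for $y=a$. Then $\|a+z\|>r$.

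Now let $y\in C$. From $w(y)\le1$ we get $y_\gamma\le u$. So (10) is at most $\sigma+\lambda(u+R)-1\le0$. As $g(z)\ge0$, it follows that $|g(y+z)|\le r$. We also have $0\le w(z)\le r-1$ and $\|P_\gamma z\|\le r-1$. Therefore $\|P_{\gamma+1}(y+z)\|\le r$.

The remaining coordinates of $y+z$ are those of $y$, and they have modulus at most $2\le\theta r$. By (9), $\|y+z\|\le r$. Thus $B(-z,r)$ contains $C$ and misses $a$. $\square$

**Remark 4.1.** The infimum of $\limsup_{r\to\infty}r\mu_X(r)$ over the equivalent norms on $X=c_0$ is exactly $1/2$. This follows from Corollary 4.1 (i) and from Theorem 4.2 with $Y=\mathbb R$.

## 5. Case of an $s$-smooth space: upper estimates

Throughout this section $X$ is $s$-smooth, with $1<s\le2$.

### 5.1. Exposed sets of functionals

We call a set $H\subset S_{X^*}$ *$\delta$-exposed* if there are affine functions $\ell_g(h)=h(u_g)+c_g$ on $X^*$, for $g\in H$, such that $u_g\in B_X$, $|c_g|\le1$ and
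$$\ell_g(g)\ge\ell_h(g)+\delta\quad\text{for all distinct }g,h\in H.$$
Smoothness turns the gap $\delta$ into facets of the larger size $\delta^{1/s}$.

**Lemma 5.1.** *Let $H$ be $\delta$-exposed, with $0<\delta\le1$, and let $\rho=c_1^{1/s'}\delta^{1/s}$. Some nonempty closed convex set $D\subset5B_X$ has a facet of radius $\rho$ with normal $g$ for every $g\in H$.*

*Proof.* We may assume that $H\neq\emptyset$. Put $x_g=u_g+(2+c_g)Jg$. For distinct $g,h\in H$, inequalities (3) and (4) give
$$g(x_g)-g(x_h)=\ell_g(g)-\ell_h(g)+(2+c_h)(1-g(Jh))\ge\rho\|g-h\|.$$
If $y\in B_X\cap\ker h$, then $g(y)\le\|g-h\|$, so $g(x_h+\rho y)\le g(x_g)$. Take for $D$ the closed convex hull of the sets $x_h+\rho(B_X\cap\ker h)$, $h\in H$. $\square$

Facets are preserved by Minkowski addition, so that different scales can be treated independently.

**Proposition 5.1.** *Let $b>0$ and $L\in\mathbb N$. Assume that, for every small $\varepsilon>0$, some $L\varepsilon$-dense subset of $S_{X^*}$ is the union of $L$ sets, each of which is $(\varepsilon^b/L)$-exposed. Then $X$ has an equivalent norm for which*
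$$\mu_X(r)\lesssim\left(\frac{(\log r)^2}{r}\right)^{s/b}\qquad(r\ge2).$$

*Proof.* For $\varepsilon=2^{-k}$, with $k\ge k_0$, Lemma 5.1 provides sets $D_{k,1},\dots,D_{k,L}$. Put
$$B'=B_X+\frac1{20L}\sum_{k\ge k_0}\frac1{k^2}\sum_{l=1}^L(D_{k,l}-D_{k,l}).$$
The summands are weakly compact and the series converges uniformly. Thus $B'$ is weakly compact, convex and symmetric, and $B_X\subset B'\subset2B_X$. We take $B'$ as the new unit ball.

Every functional attains its maximum on each summand. Hence a facet of one summand has a translate which is a facet of $B'$ with the same normal. Measured in the new norm, $B'$ therefore has facets of radius $\rho_k=ck^{-2}2^{-kb/s}\le1$ whose normals are $4L2^{-k}$-dense. Here $c>0$ is independent of $k$.

By Lemma 3.2, $\mu_X(4/\rho_k)\le8L2^{-k}$ for this norm. If $4/\rho_k\le r<4/\rho_{k+1}$, then $k\lesssim\log r$ and $2^{-kb/s}\lesssim k^2/r$. The result follows because $\mu_X$ is bounded and nonincreasing. $\square$

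### 5.2. Case of an upper $p$-estimate

Let $1<p<\infty$. We call $(e_\gamma)_{\gamma\in\Gamma}\subset S_X$ a *full $p$-family* if $\operatorname{card}\Gamma=\operatorname{dens}X^*$ and, for some $M\ge1$,
$$\Big\|\sum_{\gamma\in A}e_\gamma\Big\|\le M(\operatorname{card}A)^{1/p}\quad\text{for every finite }A\subset\Gamma.\tag{11}$$
Evaluating $h\in X^*$ on these sums, we obtain
$$\operatorname{card}\{\gamma:h(e_\gamma)>\tau\}\le(M\|h\|/\tau)^{p'}\qquad(\tau>0).\tag{12}$$

**Theorem 5.1.** *If the $s$-smooth space $X$ contains a full $p$-family, then it has an equivalent norm for which*
$$\mu_X(r)\lesssim\left(\frac{(\log r)^2}{r}\right)^{s/p'}\qquad(r\ge2).$$

*Proof.* Let $\kappa=\operatorname{dens}X^*$, let $(f_i)_{i<\kappa}$ be dense in $S_{X^*}$, and let $0<\varepsilon<1/5$. Choose $e_\gamma^*\in S_{X^*}$ with $e_\gamma^*(e_\gamma)=1$. By recursion on $i$, select $\gamma_i$ such that
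$$f_i(e_{\gamma_i})\ge-\varepsilon\quad\text{and}\quad h_j(e_{\gamma_i})\le\varepsilon/2\ \text{ for all }j<i,$$
and let $h_i$ be the normalization of $f_i+5\varepsilon e^*_{\gamma_i}$. By (12), each condition excludes finitely many indices. Fewer than $\kappa$ indices are excluded in all, so the selection is possible.

We have $\|h_i-f_i\|\le10\varepsilon$, so the $h_i$ are $11\varepsilon$-dense. Moreover,
$$h_i(e_{\gamma_i})\ge2\varepsilon,\qquad h_j(e_{\gamma_i})\le\varepsilon/2\quad(j<i).\tag{13}$$
Put
$$A_j=\{\gamma:h_j(e_\gamma)>\varepsilon\},\qquad\psi_j(h)=\sum_{\gamma\in A_j}\big(h(e_\gamma)-\varepsilon\big).$$
For $i\ne j$, we have
$$\psi_i(h_i)-\psi_j(h_i)=\sum_{\gamma\in A_i\triangle A_j}|h_i(e_\gamma)-\varepsilon|\ge\varepsilon/2.\tag{14}$$
Indeed, by (13), the index $\gamma_{\max(i,j)}$ belongs to the symmetric difference $A_i\triangle A_j$ and contributes at least $\varepsilon/2$.

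By (11) and (12), the function $\varepsilon^{p'-1}M^{-p'}\psi_j$ has its slope in $B_X$ and its constant term in $[-1,1]$. Hence $\{h_i:i<\kappa\}$ is $\varepsilon^{p'}/(2M^{p'})$-exposed. Proposition 5.1 applies with $b=p'$. $\square$

### 5.3. The general case

We begin with a standard consequence of smoothness.

**Lemma 5.2.** *Every infinite-dimensional $s$-smooth space contains a full $s$-family.*

*Proof.* Suppose that $e_\beta$ has been chosen for all $\beta<\gamma$, where $\gamma<\operatorname{dens}X^*$. For each nonempty finite set $A$ of such indices, choose a norming functional of $x_A=\sum_{\beta\in A}e_\beta$. The span of these functionals is not dense in $X^*$. By reflexivity they have a common zero $e_\gamma\in S_X$.

Then $\|x_A\pm e_\gamma\|\ge\|x_A\|$, so that $\|x_A\|\ge1$ by induction. By (2), $\|x_A+e_\gamma\|\le\|x_A\|(1+K\|x_A\|^{-s})$. Since $s\le2$, this gives
$$\|x_A+e_\gamma\|^s\le\|x_A\|^s+2K+K^2.$$
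Hence $\|x_A\|^s\le(1+K)^2\operatorname{card}A$. $\square$

With this family, Theorem 5.1 only recovers the exponent $s-1$. To improve it, we split the family into many parts and perturb each functional along a part on which it is small. A second perturbation, along a Euclidean subspace, records which part was used.

**Theorem 5.2.** *Every $s$-smooth space $X$ has an equivalent norm for which*
$$\mu_X(r)\lesssim\left(\frac{(\log r)^2}{r}\right)^{s^2/(s+2)}\qquad(r\ge2).$$

*Proof.* In finite dimension, take a Euclidean norm. Otherwise, let $(e_\gamma)_{\gamma\in\Gamma}$ be a full $s$-family with constant $M$. Let $\kappa=\operatorname{card}\Gamma$ and $0<\varepsilon\le1/230$. Fix an integer $N>(2M/\varepsilon)^{s'}$ and a map $U$ as in (F4). Its adjoint $T:X^*\to\ell_2^N$ has norm at most $1$. By the Hahn–Banach theorem, every $\xi\in\ell_2^N$ has a preimage under $T$ of norm at most $2|\xi|$.

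*Step 1: the parts and their labels.* All but finitely many $e_\gamma$ are at distance at least $1/3$ from the range of $U$. Otherwise, compactness would give a vector $y$ and distinct indices $\gamma_n$ with $\limsup\|e_{\gamma_n}-y\|\le1/3$. This forces $\|y\|\ge2/3$. But $(e_{\gamma_n})$ is weakly null by (12), which gives $\|y\|\le1/3$.

Discard the exceptional indices. For the others, choose $e^*_\gamma\in S_{X^*}$ with
$$Te_\gamma^*=0,\qquad e_\gamma^*(e_\gamma)\ge1/3.$$
Split $\Gamma$ into sets $\Gamma_1,\dots,\Gamma_N$ of cardinality $\kappa$.

Let $Q\subset\ell_2^N$ be maximal among the sets with mutual distances at least $4\varepsilon$. Put $Q_\nu=Q+\varepsilon\xi_\nu$, where $(\xi_\nu)_{\nu\le N}$ is an orthonormal basis. Every point of $\ell_2^N$ is within $4\varepsilon$ of a point of each $Q_\nu$. Two different sets $Q_\nu$ are at distance at least $\sqrt2\,\varepsilon$.

*Step 2: the functionals.* Let $(f_i)_{i<\kappa}$ be dense in $S_{X^*}$. By (12) and the choice of $N$, there is $\nu_i$ such that
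$$f_i(e_\gamma)\le\varepsilon/2\quad\text{for all }\gamma\in\Gamma_{\nu_i}.\tag{15}$$
Choose $w_i$ with $\|w_i\|\le8\varepsilon$ and $T(f_i+w_i)\in Q_{\nu_i}$. As in the proof of Theorem 5.1, select recursively $\gamma_i\in\Gamma_{\nu_i}$ such that $(f_i+w_i)(e_{\gamma_i})\ge-\varepsilon$ and $h_j(e_{\gamma_i})\le\varepsilon/2$ for $j<i$, and set
$$g_i=f_i+w_i+15\varepsilon e^*_{\gamma_i},\qquad\lambda_i=\|g_i\|,\qquad h_i=g_i/\lambda_i.$$
Then $Tg_i\in Q_{\nu_i}$, $|\lambda_i-1|\le23\varepsilon\le1/10$ and $\|h_i-f_i\|\le46\varepsilon$. The $h_i$ are $47\varepsilon$-dense and satisfy (13).

Divide the indices into $230$ classes so that $|\lambda_i-\lambda_j|\le\varepsilon/5$ within each class. If $i$ and $j$ are in the same class and $\nu_i\ne\nu_j$, then
$$\|h_i-h_j\|\ge|Th_i-Th_j|\ge\frac{|Tg_i-Tg_j|-|\lambda_i-\lambda_j|}{\lambda_i}\ge\varepsilon.\tag{16}$$

*Step 3: each class is exposed.* Put
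$$A_j=\{\gamma\in\Gamma_{\nu_j}:h_j(e_\gamma)>\varepsilon\},\qquad\psi_j(h)=\sum_{\gamma\in A_j}\big(h(e_\gamma)-\varepsilon\big).$$
For $\gamma\in A_j$, inequality (15) gives $(h_j-f_j)(e_\gamma)>\varepsilon/2$ and $h_j(e_\gamma)-\varepsilon\le46\varepsilon$. By (12),
$$\operatorname{card}A_j\le M_1:=(92M)^{s'},$$
and this bound does not depend on $\varepsilon$. Let $\eta=c_1^{1/s'}\varepsilon^{2/s}/(48M_1)$ and
$$\ell_j(h)=2\langle Th_j,Th\rangle-|Th_j|^2+h(Jh_j)+\eta\,\psi_j(h).$$
The slope of $\ell_j$ has norm at most $4$, and its constant term has modulus at most $2$.

Let $i\ne j$ be in the same class, and let $t=\|h_i-h_j\|$. By (3),
$$\ell_i(h_i)-\ell_j(h_i)\ge|Th_i-Th_j|^2+c_1t^{s'}+\eta\big(\psi_i(h_i)-\psi_j(h_i)\big).\tag{17}$$
If $\nu_i=\nu_j$, then (14) holds by the same argument as before, so the right-hand side of (17) is at least $\eta\varepsilon/2$.

If $\nu_i\ne\nu_j$, then $t\ge\varepsilon$ by (16). Hence $\psi_j(h_i)\le M_1(46\varepsilon+t)\le47M_1t$, while $\psi_i(h_i)\ge0$. By (16) and (4), the first two terms on the right of (17) add up to at least
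$$\varepsilon^2+c_1t^{s'}\ge48M_1\eta t.$$
So the right-hand side of (17) is at least $M_1\eta t\ge\eta\varepsilon$.

The functions $\ell_j/4$ show that each class is $(\eta\varepsilon/8)$-exposed. Proposition 5.1 applies with $b=1+2/s$, and $s/b=s^2/(s+2)$. $\square$

## 6. Lower estimates for all equivalent norms

We compare the dual norm $\|\cdot\|$ with an equivalent reference norm $|\cdot|$ on $X^*$, near a point where the two spheres almost touch. After multiplying the norm of $X$ by a constant, we may assume that $\sup_{h\ne0}\|h\|/|h|=1$. Then there is $\Delta\ge1$, and for every $\varepsilon>0$ there is $f\in X^*$, such that
$$\|h\|\le|h|\le\Delta\|h\|\ \text{ for all }h\in X^*,\qquad\|f\|=1,\qquad|f|\le1+\varepsilon^2.\tag{18}$$
Distances $d$ are always measured with $\|\cdot\|$.

To prove that $r^{-\beta}\lesssim\mu_X(r)$, it is enough to find $\varepsilon_0\in(0,1)$ such that $1\lesssim r\varepsilon^{1/\beta}$ whenever $\mu_X(r)<\varepsilon\le\varepsilon_0$. In both proofs below, $r$ and $\varepsilon$ satisfy the latter inequalities, and $\varepsilon_0$ is small and depends only on the norms.

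### 6.1. Comparison with a smooth dual norm

**Proposition 6.1.** *Let $q,s\in(1,2]$ and let $|\cdot|$ be an equivalent $q$-smooth norm on $X^*$. Assume that there is $K$ with the following property: whenever $|f|=1$ and $0<t\le1$, some $v\in X^*$ satisfies*
$$|f+v|+|f-v|\le2+Kt^{s'}\qquad\text{and}\qquad\inf_{\lambda\in\mathbb R}|v-\lambda f|\ge t.\tag{19}$$
*Then $r^{-s/q}\lesssim\mu_X(r)$ for $r\ge1$.*

*Proof.* Take $f$ as in (18), and $z$ and $g$ from Lemma 3.1. Let $u=2(g-f)$, so that $|u|\le4\Delta\varepsilon$. Since $\|f-u\|=\|3f-2g\|\ge1$, smoothness gives
$$\|2g-f\|-1\le\|f+u\|+\|f-u\|-2\le|f+u|+|f-u|-2\lesssim\varepsilon^q.$$
Evaluating $2g-f$ at $z$ and using $g(z)>r-\varepsilon$, we get
$$r-f(z)-2\varepsilon\lesssim r\varepsilon^q.$$

Apply (19) to $f/|f|$ and multiply by $|f|$. This gives $v$ such that $d(v,\mathbb Rf)\ge t/\Delta$ and $\|f+v\|+\|f-v\|-2\lesssim\varepsilon^2+t^{s'}$. Averaging (5) for $h=f\pm v$, we obtain
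$$f(z)+t/\Delta-r\lesssim r(\varepsilon^2+t^{s'}).$$
Adding the last two displays yields $t/\Delta-2\varepsilon\lesssim r(\varepsilon^q+t^{s'})$.

Take $t=4\Delta\varepsilon^{q/s'}$, which is at most $1$ if $\varepsilon_0$ is small. As $q\le s'$, we find $\varepsilon^{q/s'}\lesssim r\varepsilon^q$, that is, $1\lesssim r\varepsilon^{q/s}$. $\square$

**Corollary 6.1.** (i) *If $X^*$ has an equivalent $q$-smooth norm, with $1<q\le2$, then $r^{-2/q}\lesssim\mu_X(r)$.*

(ii) *If $X$ is isomorphic to $L_p$, with $1<p\le2$, then $r^{-p/2}\lesssim\mu_X(r)$.*

*Proof.* (i) Write $X^*=F\oplus Z$ with $\dim F=2$ and $Z$ closed. Let $|\cdot|$ be the $\ell_2$-sum of a Euclidean norm on $F$ and an equivalent $q$-smooth norm on $Z$. It is $q$-smooth by (F3). Given $|f|=1$, take $v\in F$ of length $t$ orthogonal to the $F$-component of $f$. Then $|v-\lambda f|^2=t^2+\lambda^2$, so (19) holds with $s=2$.

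(ii) Let $|\cdot|$ be the usual norm of $L_{p'}$, which is $2$-smooth. Given $|f|=1$, choose a set $E$ of positive measure with $|f1_E|\le t^{p'}/4$. Let $v$ be supported in $E$, with $|v|=2t$. Then
$$|f\pm v|\le\big(1+(2t)^{p'}\big)^{1/p'}+t^{p'}$$
and
$$|v-\lambda f|\ge\max\{2t-|\lambda|/4,\ 3|\lambda|/4\}\ge t.$$
So (19) holds with $s=p$. $\square$

### 6.2. The case $\ell_p$, $1<p<2$

A stronger estimate holds in $\ell_p$, where the functional $f$ of (18) can be taken with finite support. The use of Ramsey's theorem on $k$-element sets is borrowed from the coarse geometry of Banach spaces; see for instance [12].

**Theorem 6.1.** *If $X$ is isomorphic to $\ell_p$, with $1<p<2$, then $r^{-p^2/(p+2)}\lesssim\mu_X(r)$ for $r\ge1$.*

*Proof.* Identify $X$ with $\ell_p$, and denote by $|\cdot|$ the usual norms of $\ell_p$ and $\ell_{p'}$. Let $(e_n^*)$ be the unit vectors of $\ell_{p'}$. Choose $f$ as in (18) with finite support $F$, and $x\in S_X$ with $f(x)=1$. None of the constants below depends on $F$.

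The function $\Phi(u)=\|f+u\|-(f+u)(x)$ is convex and nonnegative, and
$$\Phi(u)\le\Phi(u)+\Phi(-u)\le|f+u|+|f-u|-2.$$
The right-hand side is $\lesssim\varepsilon^2+|u|^2$, because $\ell_{p'}$ is $2$-smooth. It is $\lesssim\varepsilon^2+|u|^{p'}$ if $u$ vanishes on $F$. By convexity,
$$\Phi(u+v)\lesssim\varepsilon^2+|u|^2+|v|^{p'}\quad\text{whenever }v\text{ vanishes on }F.\tag{20}$$

Put
$$\tau=\varepsilon^{2/p'},\qquad k=\lceil\tau/\varepsilon\rceil,\qquad t=\tau k^{-1/p'}.$$
Since $\tau/\varepsilon=\varepsilon^{1-2/p}\ge1$, we have
$$tk^{-1/p}=\tau/k\le\varepsilon,\qquad t\ge\tfrac12\,\varepsilon^{1+1/p-2/p^2}.\tag{21}$$
As $p<2$, we can take $\varepsilon_0$ so small that $\tau\le1/2$ and $t\ge12\Delta\varepsilon$.

*Step 1: a family of norming pairs.* For each $k$-element set $A\subset\mathbb N\setminus F$, let
$$f_A=f+t\sum_{n\in A}e_n^*.$$
Then $|f_A-f|=\tau$ and $\frac12\le\|f_A\|\le2$. Lemma 3.1, applied to $f_A/\|f_A\|$, gives $z_A$ and $g_A$. Set $x_A=z_A/\|z_A\|$ and $h_A=\|f_A\|g_A$. Then
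$$h_A(x_A)=\|h_A\|\le2,\qquad\|h_A-f_A\|\le4\varepsilon.$$
Since $r-\varepsilon<\|z_A\|\le r$, inequality (5) implies
$$d(h,\mathbb Rf_A)\le\varepsilon\|h\|+r\big(\|h\|-h(x_A)\big)\quad\text{for all }h\in X^*.\tag{22}$$

Let $y_A=x_A-x$, so that $h_A(y_A)\ge0$. If $v$ vanishes on $F$ and $|v|=\tau$, then
$$v(y_A)\le(h_A+v)(y_A)\le\Phi\big((h_A-f_A)+(f_A-f+v)\big)\lesssim\varepsilon^2,$$
by (20). Taking the supremum over $v$, we obtain
$$|y_A1_{\mathbb N\setminus F}|\lesssim\varepsilon^2/\tau=\varepsilon^{2/p}.\tag{23}$$

*Step 2: two neighboring sets.* The vectors $y_A1_F$ form a bounded subset of a finite-dimensional space. Partition this subset into finitely many pieces of diameter at most $\varepsilon^{2/p}$. By Ramsey's theorem, there is a set $I\subset\mathbb N\setminus F$ with $2k$ elements such that all the $y_A1_F$ with $A\subset I$ lie in the same piece. Together with (23), this gives
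$$|y_A-y_B|\lesssim\varepsilon^{2/p}\quad\text{for all $k$-element sets }A,B\subset I.\tag{24}$$

Choose uniformly at random a $k$-element set $A\subset I$, an index $m\in A$ and an index $n\in I\setminus A$. Let $B=(A\setminus\{m\})\cup\{n\}$. Given $A$, each of $m$ and $n$ is uniform on a set of $k$ elements. By (23) and Hölder's inequality, the expectation of $|e_m^*(y_A)|+|e_n^*(y_A)|$ is $\lesssim k^{-1/p}\varepsilon^{2/p}$. The same bound holds for $y_B$, because $(B,n,m)$ has the same distribution as $(A,m,n)$. We can therefore fix $A$, $m$ and $n$ such that
$$|(e_m^*-e_n^*)(y_A-y_B)|\lesssim k^{-1/p}\varepsilon^{2/p}.\tag{25}$$

*Step 3: conclusion.* The functional $h_A-h_B$ differs from $t(e_m^*-e_n^*)$ by at most $8\Delta\varepsilon$ in the norm $|\cdot|$. By (21), (24) and (25),
$$\Theta:=(h_A-h_B)(x_A-x_B)=(h_A-h_B)(y_A-y_B)\lesssim\varepsilon^{1+2/p}.$$
On the other hand, $\Theta$ is the sum of the nonnegative numbers $\|h_A\|-h_A(x_B)$ and $\|h_B\|-h_B(x_A)$. Looking at the $m$-th coordinate, we see that $d(f_A,\mathbb Rf_B)\ge t/\Delta$. Thus (22), applied to the set $B$ and to $h=h_A$, gives
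$$r\Theta\ge d(h_A,\mathbb Rf_B)-2\varepsilon\ge t/\Delta-6\varepsilon\ge t/(2\Delta).$$
By (21), $\varepsilon^{1+1/p-2/p^2}\lesssim r\varepsilon^{1+2/p}$, that is, $1\lesssim r\varepsilon^{(p+2)/p^2}$. $\square$

## 7. Optimal exponents

The estimates of Sections 5 and 6 match up to logarithmic factors, and they yield the announced values of $\alpha$.

**Theorem 7.1.** (i) *Every Banach space $X$ of dimension at least two satisfies $\alpha(X)<2$. If $X$ is superreflexive, then $\alpha(X)>1/3$. If it is not, then $\alpha(X)\le1$.*

(ii) *We have $\alpha(c_0)=1$, and*
$$\alpha(\ell_p)=\frac{p^2}{p+2},\qquad\alpha(L_p)=\frac p2\qquad\text{for }1<p\le2,$$
$$\alpha(\ell_p)=\alpha(L_p)=2-\frac2p\qquad\text{for }2\le p<\infty.$$

(iii) *The values of $\alpha$ on the superreflexive spaces of dimension at least two form exactly the interval $(1/3,2)$.*

*Proof.* (i) If $X$ is not superreflexive, Corollary 4.1 (i) gives $\mu_X(r)\ge1/(2r-1)$ for every equivalent norm. If $X$ is superreflexive, (F2) provides an equivalent $s$-smooth norm on $X$ and an equivalent $q$-smooth norm on $X^*$, with $s,q>1$. By Theorem 5.2 and Corollary 6.1 (i),
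$$\frac13<\frac{s^2}{s+2}\le\alpha(X)\le\frac2q<2.$$

(ii) For $c_0$, use (i) and Theorem 4.2.

Let $p\ge2$. The spaces $\ell_p$ and $L_p$ are $2$-smooth, and a sequence of disjointly supported unit vectors is a full $p$-family. Their duals are $p'$-smooth. Theorem 5.1 and Corollary 6.1 (i) give $\alpha=2/p'=2-2/p$.

Let $p<2$. Both spaces are $p$-smooth. In $L_p$, the Rademacher functions form a full $2$-family, since $\|\cdot\|_{L_p}\le\|\cdot\|_{L_2}$. Theorem 5.1 and Corollary 6.1 (ii) give $\alpha(L_p)=p/2$. Theorems 5.2 and 6.1 give $\alpha(\ell_p)=p^2/(p+2)$.

(iii) By (ii), the map $p\mapsto\alpha(\ell_p)$ is a bijection from $(1,\infty)$ onto $(1/3,2)$. By (i), no other value occurs. $\square$

Finally, we identify the subspaces of the spaces whose exponent exceeds that of Hilbert space.

**Theorem 7.2.** *Let $Y$ be a Banach space and $1\le\beta<2$. The following assertions are equivalent:*

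(i) *$Y$ is isomorphic to a subspace of a space $X$ with $\alpha(X)>\beta$;*

(ii) *$Y$ has an equivalent $s$-smooth norm for some $s\in(\beta,2]$.*

*In particular, $Y$ is superreflexive if and only if it is isomorphic to a subspace of a space $X$ with $\alpha(X)>1$.*

*Proof.* (i) ⇒ (ii) Some equivalent norm on $X$ satisfies $\mu_X(r)=O(r^{-s})$ with $\beta<s<2$. This norm is $s$-smooth by Corollary 4.1 (ii), and so is its restriction to any subspace.

(ii) ⇒ (i) Endow $Y$ with the $s$-smooth norm. Choose $p\ge2$ with $s/p'>\beta$, and a set $\Gamma$ of cardinality $\max(\aleph_0,\operatorname{dens}Y^*)$. The space $X=Y\oplus_2\ell_p(\Gamma)$ is $s$-smooth by (F3), and the unit vectors of $\ell_p(\Gamma)$ form a full $p$-family. Theorem 5.1 gives $\alpha(X)\ge s/p'>\beta$.

The last assertion is the case $\beta=1$, combined with (F2). $\square$

**Remark 7.1.** Two endpoint questions are not settled here. We do not know whether the suprema defining $\alpha(\ell_p)$ and $\alpha(L_p)$ are attained for $p\ne2$, since our norms lose a power of $\log r$. Nor do we know whether a space which is not superreflexive can satisfy $r\mu_X(r)\to1/2$.

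## References

[1] P. Bandyopadhyay, J. Ganesh, D. Gothwal, On uniform Mazur intersection property, arXiv:2012.12538.

[2] P. Bandyopadhyay, D. Gothwal, (Asymptotic) uniform smoothness, ball separation and residuality results, arXiv:2502.18217.

[3] B. Beauzamy, *Introduction to Banach Spaces and their Geometry*, 2nd ed., North-Holland, Amsterdam, 1985.

[4] A. Cabot, A. Jourani, L. Thibault, Envelopes for sets and functions: regularization and generalized conjugacy, Mathematika 63 (2017), 383–432.

[5] A. Dvoretzky, Some results on convex bodies and Banach spaces, Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123–160.

[6] T. Figiel, On the moduli of convexity and smoothness, Studia Math. 56 (1976), 121–155.

[7] J.R. Giles, D.A. Gregory, B. Sims, Characterisation of normed linear spaces with Mazur's intersection property, Bull. Austral. Math. Soc. 18 (1978), 105–123.

[8] D. Gothwal, More on the (uniform) Mazur intersection property, arXiv:2404.11970.

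[9] A.S. Granero, M. Jiménez-Sevilla, J.P. Moreno, Intersections of closed balls and geometry of Banach spaces, Extracta Math. 19 (2004), 55–92.

[10] R.C. James, Uniformly non-square Banach spaces, Ann. of Math. 80 (1964), 542–550.

[11] M. Jiménez Sevilla, J.P. Moreno, Renorming Banach spaces with the Mazur intersection property, J. Funct. Anal. 144 (1997), 486–504.

[12] N.J. Kalton, N.L. Randrianarivony, The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$, Math. Ann. 341 (2008), 223–237.

[13] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[14] S. Mazur, Über schwache Konvergenz in den Räumen $(L^p)$, Studia Math. 4 (1933), 128–133.

[15] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975), 326–350.

[16] E.S. Polovinkin, Strongly convex analysis, Sb. Math. 187 (1996), 259–286.

[17] J.-P. Vial, Strong and weak convexity of sets and functions, Math. Oper. Res. 8 (1983), 231–259.

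[18] J.H.M. Whitfield, V. Zizler, Uniform Mazur's intersection property of balls, Canad. Math. Bull. 30 (1987), 455–460.
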